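# A near-linear time algorithm with optimal accuracy dependence for multi-marginal optimal transport with $L^1$ cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-marginal optimal transport (MMOT) for $l$ marginals on $N$ points in $\mathbb R^d$, with cost equal to the sum of all pairwise $L^1$ distances. For $d=1$ or $l=3$, Chen, Chen, Luo, Jin and Wu perform one Sinkhorn iteration for this cost in time linear in $N$, with a constant that grows like $l!$. We solve the unregularized problem in time near-linear in both $l$ and $N$, in every fixed dimension. Our algorithm is deterministic. It returns a plan with exact marginals and relative error $\varepsilon$ in $2^{O(d/\sqrt\varepsilon)}\,lN$ operations, up to logarithmic factors. We also prove that the problem is NP-hard in the plane, and that the exponent $d/\sqrt\varepsilon$ is optimal for every $d\ge2$ under the Gap Exponential Time Hypothesis. Finally, we show that one exact Sinkhorn tensor-vector product for four planar marginals is as hard as matrix multiplication.

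## 1. Introduction

Multi-marginal optimal transport [12] seeks the cheapest joint distribution with several prescribed marginals. The pairwise $L^1$ cost extends the Wasserstein-1 distance to a whole collection of images or signals [9]. Write $|x|$ for the $\ell^1$ norm. Given probability measures $\mu_1,\dots,\mu_l$, $l\ge2$, on a set $X\subset\{0,\dots,\Delta-1\}^d$ of $N$ points, the problem is

$$W=\min_{\mathcal T\in\Pi}\langle\mathcal C,\mathcal T\rangle,\qquad \mathcal C(x_1,\dots,x_l)=\sum_{p<q}|x_p-x_q|,$$

where $\Pi$ is the set of couplings of the $\mu_q$. A uniform mesh is the case $N=\Delta^d$.

The input has size about $lN$, but the cost tensor has $N^l$ entries. Classical algorithms for general costs take at least that long [7, 15, 6]. Chen, Chen, Luo, Jin and Wu [9] split each Sinkhorn tensor-vector product into $l!$ recursions of length $O(N)$. They treat arbitrary $l$ on a line and three marginals in higher dimension. This bounds the cost of one iteration for the regularized problem. For arbitrary $l$ and $d$, the best guarantee we know follows from the barycenter scheme of Wang and Xie [20] and identity (2.1) below. It gives relative error $\varepsilon$ in time $(lN)^{O(1/\varepsilon)}$ for fixed $d$.

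In this work we show that the whole problem can be approximated in near-linear time, and we determine the price of accuracy. Throughout, $\varepsilon\in(0,1]$ is a relative error, and implicit constants are absolute.

**Theorem 1.1.** *A deterministic algorithm computes a plan $\mathcal T\in\Pi$ and a number $\widehat W$ with*

$$W\le\langle\mathcal C,\mathcal T\rangle\le\widehat W\le(1+\varepsilon)W$$

*in $2^{O(d/\sqrt\varepsilon)}\,lN\log^7(l\Delta)$ arithmetic operations. The plan is returned as a mixture of product measures. The factor $2^{O(d/\sqrt\varepsilon)}$ can be replaced by $(2/\varepsilon)^{O(dl)}$, which is polynomial in $1/\varepsilon$ for fixed $d$ and $l$.*

For $d=1$ the quantile coupling is optimal, because it is optimal for every pair. In all other dimensions the exponent in Theorem 1.1 has the right order, assuming the Gap Exponential Time Hypothesis (Gap-ETH, stated in Section 4.2).

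**Theorem 1.2.** *(i) For $d=2$, computing $W$ is NP-hard, even if every marginal is uniform on two points and $\Delta=O(l)$. Unless $\mathrm P=\mathrm{NP}$, no approximation scheme is polynomial in both the input size and $1/\varepsilon$.*

*(ii) Under Gap-ETH there is a constant $c>0$ with the following property. For every fixed $d\ge2$, no algorithm approximates $W$ within a factor $1+\varepsilon$ in time $2^{cd/\sqrt\varepsilon}$ times a polynomial in the input size.*

By contrast, the pairwise squared Euclidean cost is solvable in polynomial time in fixed dimension [4]. Hardness was known for arbitrary pairwise interactions [3], and for a related coupling problem in general finite metrics [14].

Several ingredients come from earlier work. The passage from a quadratic multi-marginal problem to a barycenter problem is that of Agueh and Carlier [2], and restricting the barycenter to a candidate set is also the approach of [20]. Our candidates are built by the adaptive approximation of Birman and Solomjak [8]. The solver follows Sherman's multiscale preconditioning [18], which Khesin, Nikolov and Paramonov [13] applied to two-marginal geometric transport. Agarwal, Raghvendra, Shirzadian and Yao [1] gave a near-linear scheme for the Euclidean 1-Wasserstein barycenter, where distances are measured to a single centre. The new ingredients here are a candidate set with the optimal exponent, a well-conditioned penalty that keeps the unknown barycenter nonnegative, and the lower bounds.

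Section 2 gives the barycenter formulation. Section 3 presents the algorithm and proves Theorem 1.1. Section 4 proves Theorem 1.2 and the lower bound for exact tensor-vector products. Section 5 concludes.

## 2. Multi-marginal optimal transport and distribution functions

For $x\in\mathbb R^d$, define $\mathbf 1_x$ on $\{1,\dots,d\}\times\mathbb R$ by $\mathbf 1_x(i,t)=1$ if the $i$th coordinate of $x$ is at most $t$, and $0$ otherwise. Integrals over this domain include the sum over $i$. Thus

$$\|\mathbf 1_x-\mathbf 1_{x'}\|_2^2=\|\mathbf 1_x-\mathbf 1_{x'}\|_1=|x-x'|.$$

A *profile* is a $[0,1]$-valued step function $G$ on this domain that agrees with $\mathbf 1_0$ outside a bounded set. Put $e(x,G)=\|\mathbf 1_x-G\|_2^2$.

For a tuple $\mathbf x=(x_1,\dots,x_l)$, let $F=\frac1l\sum_q\mathbf 1_{x_q}$ and $V=\mathcal C(\mathbf x)/l^2$. The usual variance identities give

$$V=\int F(1-F),\qquad \frac1l\sum_q e(x_q,G)=V+\|F-G\|_2^2. \tag{2.1}$$

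For $g\in[0,1]$ we have $|(1-g)^2-g^2|\le1$, and both $g^2$ and $(1-g)^2$ are 2-Lipschitz. Hence

$$|e(x,G)-e(x',G)|\le|x-x'|,\qquad \big|\,e(x,G)-|x-a|\,\big|\le2\|G-\mathbf 1_a\|_1. \tag{2.2}$$

Suppose $y$ is a probability measure on finitely many profiles, and $\pi_q$ couples $\mu_q$ with $y$. Then (2.1) gives

$$\mathcal T=\sum_G y(G)\bigotimes_{q=1}^l\pi_q(\cdot\mid G)\in\Pi,\qquad \frac{\langle\mathcal C,\mathcal T\rangle}{l^2}\le\frac1l\sum_q\sum_{x,G}\pi_q(x,G)\,e(x,G). \tag{2.3}$$

This is the form of our output.

The couplings will come from flows. A *flow* is a finite list of arcs $z\to z'$ carrying amounts $f$. Its divergence is $\sum f(\delta_z-\delta_{z'})$, and its cost is $\sum|f|\,|z-z'|$. A negative amount reverses the arc.

**Lemma 2.1.** *Suppose a flow has divergence $\mu-\rho$, where $\mu$ and $\rho$ are probability measures, and there are $s$ arcs and support points in total. In $O(s\log s)$ operations one can find a coupling of $\mu$ and $\rho$ with $O(s)$ entries whose $L^1$ cost is at most that of the flow.*

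*Proof.* This is path decomposition with the dynamic trees of Sleator and Tarjan [19]. They support linking, cutting, root finding, path minima and path subtraction in amortized logarithmic time.

Leave $\min(\mu,\rho)$ in place, and maintain a forest of arcs, initially empty. From a point with remaining supply, go to the root of its tree. If the root has remaining demand, record and subtract the largest feasible shipment along this path. Otherwise an arc leaves the root. Link it, or, if it closes a cycle, subtract the bottleneck of that cycle. Delete exhausted arcs.

Each step links a new arc or exhausts an arc, a supply or a demand, so there are $O(s)$ steps. The triangle inequality bounds the cost. ∎

## 3. An algorithm for MMOT with near-linear complexity

We first construct a small family of profiles. We then set up a convex program over this family, show how to turn any of its points into an exact plan, and minimize it.

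We repeatedly use the bound

$$\#\{z\in\mathbb Z^n:|z|\le Rn\}\le2^n\binom{\lfloor Rn\rfloor+n}{n}\le(11R)^n\qquad(R\ge1). \tag{3.1}$$

### 3.1. A small family of profiles

**Lemma 3.1.** *For each integer $K\ge1$, one can list $2^{O(K)}$ step functions $(0,\infty)\to[0,1]$ in $2^{O(K)}$ operations, each with bounded support and $O(K)$ pieces, with the following property. If $H:(0,\infty)\to[0,1]$ is nonincreasing and $\int H\le1$, then some listed $H'$ satisfies*

$$0\le H'\le H,\qquad \int(H-H')^2\le29/K^2.$$

*Proof.* First consider a nonincreasing $H:(0,1]\to[0,1]$. Let $\tilde H=\lfloor KH\rfloor/K$, and let $\omega(I)$ be $K$ times the oscillation of $\tilde H$ on an interval $I$. Over disjoint intervals, the numbers $\omega(I)$ sum to at most $K$.

Start with $K$ equal intervals at depth $0$, and bisect an interval of depth $j$ whenever $\omega(I)>2^j$. There are at most $K2^{-j}$ bisections at depth $j$. The resulting forest therefore has at most $5K$ nodes and $3K$ leaves.

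On each leaf, let $H'$ be the minimum of $\tilde H$. A leaf $I$ of depth $j$ contributes at most

$$\frac{2^{-j}}K\Big(\frac{\omega(I)}K\Big)^2\le\frac{\omega(I)}{K^3}$$

to $\int(\tilde H-H')^2$. Thus $\|H-H'\|_2\le2/K$. The function $H'$ is determined by the forest and a monotone sequence of at most $3K$ multiples of $1/K$. It has a description of $O(K)$ bits.

Now let $H$ be as in the statement, so that $H(t)\le1/t$. Put $J=\lceil2\log_2K\rceil$ and $K_j=\lceil K2^{-j/4}\rceil$. Apply the construction on $(0,1]$ with parameter $K_0$. For $1\le j\le J$, apply it with parameter $K_j$ on $(2^{j-1},2^j]$, rescaled to height $2^{1-j}$. Set $H'=0$ beyond $2^J$. The squared error is at most

$$\sum_{j=0}^J\frac{8\cdot2^{-j}}{K_j^2}+2^{-J}\le\frac1{K^2}\Big(8\sum_{j\ge0}2^{-j/2}+1\Big)\le\frac{29}{K^2}.$$

The description has $O(\sum_jK_j)=O(K)$ bits. The list is obtained by decoding all descriptions. ∎

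From now on, $A$ denotes a factor of the form $2^{O(d/\sqrt\varepsilon)}$ or, for the second bound in Theorem 1.1, $(2/\varepsilon)^{O(dl)}$. Either form absorbs $(2/\varepsilon)^{O(d)}$.

**Lemma 3.2.** *For $a\in X$ and $w>0$, one can list in $A$ operations a family $\mathcal G(a,w)$ of profiles satisfying $\|G-\mathbf 1_a\|_1\le4w$, with the following property. For every tuple with $V\le w$, there are $a\in\{x_1,\dots,x_l\}$ and $G\in\mathcal G(a,w)$ such that*

$$\|F-G\|_2^2\le\varepsilon w,\qquad \frac1l\sum_q|x_q-a|\le4V.$$

*Proof.* Write $F_i=F(i,\cdot)$ and $V_i=\int F_i(1-F_i)$. Let $m$ be a coordinatewise median of the tuple. Since $\int\min(F_i,1-F_i)\le2V_i$,

$$\frac1l\sum_q|x_q-m|=\|F-\mathbf 1_m\|_1\le2V.$$

Let $a$ be the $x_q$ nearest to $m$. Then $|a-m|\le2V$, which gives the second inequality.

*First family.* Put $K=\lceil19/\sqrt\varepsilon\rceil$, $n_i=\lfloor2dV_i/w\rfloor+1$ and $s_i=n_iw/d$. Then $s_i\ge2V_i$ and $\sum_in_i\le3d$. Lemma 3.1 applies to the functions $1-F_i(m_i+s_it)$ and $F_i(m_i-s_it)$ of $t>0$. Call their approximations $H_i^+$ and $H_i^-$.

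Round $m$ coordinatewise towards $a$ to a point $z\in a+\frac{w}{dK^2}\mathbb Z^d$, and define

$$G(i,z_i+s_it)=1-H_i^+(t),\qquad G(i,z_i-s_it)=H_i^-(t)\qquad(t>0).$$

Let $F'$ be $F$ translated by $z-m$. Then $\|G-F'\|_2^2\le58\sum_is_i/K^2\le174w/K^2$, and $\|F'-F\|_2^2\le|z-m|\le w/K^2$. Consequently $\|F-G\|_2^2\le350w/K^2\le\varepsilon w$. Because the approximations are from below,

$$\|G-\mathbf 1_a\|_1\le\|F-\mathbf 1_m\|_1+|z-a|\le4w.$$

There are at most $8^d$ choices for $(n_i)$, at most $(22K^2)^d$ for $z$ by (3.1), and $2^{O(dK)}$ for the $H_i^\pm$. List all the resulting profiles and discard those with $\|G-\mathbf 1_a\|_1>4w$.

*Second family.* Round each $x_q$ towards $a$ to a point $x_q'\in a+\frac{\varepsilon w}d\mathbb Z^d$, and take $G=\frac1l\sum_q\mathbf 1_{x'_q}$. Then $\|F-G\|_2^2\le\|F-G\|_1\le\varepsilon w$ and $\|G-\mathbf 1_a\|_1\le4w$. The rounded tuple is specified by a vector in $\mathbb Z^{dl}$ of norm at most $4dl/\varepsilon$. By (3.1) there are at most $(44/\varepsilon)^{dl}$ such vectors. ∎

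### 3.2. A multiscale convex program

Multiply all coordinates by $2ld$, which does not affect relative errors. Then $X\subset[0,2^L)^d$ with $L=\lceil\log_2(2ld\Delta)\rceil$. Set $w_k=d2^k$. In a nonconstant tuple at least $l-1$ pairs differ, so $w_0\le V\le w_L$. Hence $V\le w_k\le2V$ for some $k\in\{0,\dots,L\}$.

Let $\mathcal G$ be the disjoint union of the families $\mathcal G(a,w_k)$ over $a\in X$ and $0\le k\le L$. A member $G$ has an anchor $a_G$, a level $k_G$ and a scale $w_G=w_{k_G}$. By (2.2),

$$\big|\,e(x,G)-|x-a_G|\,\big|\le8w_G. \tag{3.2}$$

**Links and portals.** A *cell* of level $k\le L$ is a half-open dyadic cube of side $2^k$ that meets $X$. Choose a representative in $X$ for each cell. A *link* goes from the representative of a cell to that of its parent, when these differ. There are at most $NL$ links.

The *portals* of $a\in X$ are the representatives of the level-$k$ cells within distance $w_k/\varepsilon$ of $a$, for all $k$. They include $a$. By (3.1) there are at most $(L+1)(22/\varepsilon)^d$ of them.

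**Rounding operators.** For $k\le L$, let $R_k\delta_x$ be the law obtained by rounding each coordinate of $x$, independently and without bias, to a neighbouring multiple of $2^k$. Set $R_{L+1}\delta_x=\delta_0$, and extend linearly to signed measures. Then $R_0$ is the identity on $X$, and $R_{k+1}R_k=R_{k+1}$.

Let $Z_k$ be the union of the supports of $R_k\delta_x$ over $x\in X$. It has at most $2^dN$ points. The operator $R_{k+1}$ moves a point of $Z_k$ by at most $w_k$, and a point of $X$ by at most $2w_k$.

For a signed measure $r$ on $X$, define

$$\|r\|_*=\sum_{k=0}^Lw_k\|R_kr\|_1.$$

Changing one coordinate at a time gives $\|R_k(\delta_x-\delta_{x'})\|_1\le2^{1-k}|x-x'|$. Therefore

$$\|\delta_x-\delta_{x'}\|_*\le2d(L+1)|x-x'|. \tag{3.3}$$

If $r$ has total mass zero, the successive roundings $r\to R_1r\to\dots\to R_{L+1}r=0$ give

$$\text{a flow with divergence } r \text{ and cost at most }\|r\|_*. \tag{3.4}$$

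**The program.** The vector $\xi\ge0$ has three kinds of entries:

- $f_q(x,x')$, the mass of marginal $q$ sent along the link $(x,x')$;
- $g_q(p,G)$, the mass of marginal $q$ assigned to $G\in\mathcal G$ from a portal $p$ of $a_G$;
- $y_G$, the intended weight of $G$.

Its linear cost is

$$\Lambda(\xi)=\frac1l\sum_q\Big[\sum_{(x,x')}f_q(x,x')|x-x'|+\sum_{p,G}g_q(p,G)\big(e(p,G)+\varepsilon w_G\big)\Big]+\varepsilon\sum_Gw_Gy_G.$$

Define the signed measures

$$\nu_q=\mu_q-\operatorname{div}f_q-\sum_{p,G}g_q(p,G)(\delta_p-\delta_{a_G}),\qquad \nu=\frac1l\sum_q\nu_q,$$

$$b_k=R_k\Big(\nu-\sum_{G:\,k_G\ge k}y_G\delta_{a_G}\Big).$$

With $b_k^-$ the negative part of $b_k$, the three penalties are

$$\Psi_1=\frac1l\sum_q\|\nu_q-\nu\|_*,\qquad \Psi_2=\frac1l\sum_{q,G}w_G\Big|y_G-\sum_pg_q(p,G)\Big|,\qquad \Psi_3=\sum_{k=0}^Lw_k\|b_k^-\|_1.$$

We minimize the convex function

$$\Phi(\xi)=\Lambda(\xi)+40(\Psi_1+\Psi_2+\Psi_3).$$

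The measure $b_0$ represents constant tuples. They cost nothing, so they have no variables of their own. The restriction $k_G\ge k$ in $b_k$ matters: it prevents a cheap, small-scale profile from affecting the heavily weighted coarse levels.

**Lemma 3.3.** $\min_{\xi\ge0}\Phi(\xi)\le(1+30\varepsilon)W/l^2$.

*Proof.* Take an optimal plan. For each nonconstant tuple in its support, choose $w=w_k\in[V,2V]$, and then $a$ and $G$ by Lemma 3.2. Add the mass of the tuple to $y_G$.

For each $q$, let $j\ge0$ be minimal with $|x_q-a|\le w_j/\varepsilon$. Send the mass along links from $x_q$ to the representative $p$ of its level-$j$ cell, and add it to $g_q(p,G)$. If $j=0$, then $p=x_q$. Otherwise $w_j<2\varepsilon|x_q-a|$, the path has length at most $2w_j$, and $e(p,G)\le e(x_q,G)+w_j$.

By (2.1), the contribution to $\Lambda$ per unit mass is at most

$$\frac1l\sum_q\big(e(x_q,G)+6\varepsilon|x_q-a|\big)+2\varepsilon w\le V+3\varepsilon w+24\varepsilon V\le(1+30\varepsilon)V.$$

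Every $\nu_q$ equals $\sum_Gy_G\delta_{a_G}$ plus the nonnegative measure contributed by the constant tuples. Also $\sum_pg_q(p,G)=y_G$. All three penalties therefore vanish. ∎

### 3.3. Recovery of a plan with exact marginals

**Lemma 3.4.** *From any $\xi\ge0$ one can compute, in $A\,lNL^3$ operations, a plan of the form (2.3) with $\langle\mathcal C,\mathcal T\rangle\le l^2\Phi(\xi)$.*

*Proof.* **Step 1: nonnegative weights.** We have $b_{L+1}=\delta_0$. For $0\le k\le L$ and $u\in Z_{k+1}$,

$$b_{k+1}(u)=\sum_{z\in Z_k}b_k(z)\,(R_{k+1}\delta_z)(u)+\sum_{G:\,k_G=k}y_G\,(R_{k+1}\delta_{a_G})(u).$$

Denote the terms by $t(z,u)$ and $t(G,u)$, keeping only pairs with positive rounding probability. Summed over all $u$, their negative parts total $\|b_k^-\|_1$.

Start from $b'_{L+1}=\delta_0$ and work downwards. Given $b'_{k+1}\ge0$, replace the terms at each $u$ by nonnegative terms $t'$ with sum $b'_{k+1}(u)$. To do so, set the negative terms to zero and rescale the rest. If nothing positive remains, put the whole amount on one pair $(z,u)$. Then define

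$$b'_k(z)=\sum_ut'(z,u),\qquad y'_G=\sum_ut'(G,u).$$

Let $D_k=\sum|t'-t|$ over the terms of this step, and let $D_{L+1}=0$. Clearly

$$\|b'_k-b_k\|_1+\sum_{k_G=k}|y'_G-y_G|\le D_k.$$

Removing the negative terms makes a total change of $\|b_k^-\|_1$. Rescaling makes a further change of at most $\|b'_{k+1}-b_{k+1}\|_1+\|b_k^-\|_1$. Thus $D_k\le D_{k+1}+2\|b_k^-\|_1$. Since $\sum_{k\le j}w_k\le2w_j$, it follows that

$$\sum_Gw_G|y'_G-y_G|\le\sum_kw_kD_k\le4\Psi_3. \tag{3.5}$$

Put $\nu'=b'_0+\sum_Gy'_G\delta_{a_G}$. For every term, send the amount $t'-t$ from $z$, or from $a_G$, to $u$. At level $k$ this flow has divergence

$$(b'_k-b_k)+\sum_{k_G=k}(y'_G-y_G)\delta_{a_G}-(b'_{k+1}-b_{k+1}).$$

Summing over $k$ gives a flow with divergence $\nu'-\nu$ and cost at most $\sum_k2w_kD_k\le8\Psi_3$. In particular, $\nu'$ has mass one. We obtain a probability measure $y'$ on profiles by giving weight $y'_G$ to $G\in\mathcal G$ and weight $b'_0(x)$ to $\mathbf 1_x$ for $x\in X$.

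**Step 2: matching the weights.** For each $q$ and $G$, change $g_q(\cdot,G)$ into $g'_q(\cdot,G)$ with total $y'_G$, as follows. If there is a deficit, add it at the portal $a_G$. If there is an excess, remove it, and replace each amount removed at $p$ by a flow from $p$ to $a_G$. Let $f'_q$ be $f_q$ together with these new arcs.

The formula for $\nu_q$ remains valid with $f'_q$ and $g'_q$. By (3.2), either change costs at most $8w_G$ per unit. Hence (3.5) gives

$$\frac1l\sum_q\Big[\operatorname{cost}(f'_q)+\sum_{p,G}g'_q(p,G)\,e(p,G)\Big]\le\Lambda+8\Psi_2+32\Psi_3. \tag{3.6}$$

**Step 3: matching the marginals.** Let $\rho_q=b'_0+\sum_Gg'_q(\cdot,G)$. This probability measure is coupled with $y'$ by $g'_q$ and the pairs $(x,\mathbf 1_x)$, which have zero cost. Moreover,

$$\mu_q-\rho_q=\operatorname{div}f'_q+(\nu_q-\nu)+(\nu-\nu').$$

By (3.4), Step 1 and Lemma 2.1, we can couple $\mu_q$ with $\rho_q$ at $L^1$ cost at most

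$$\operatorname{cost}(f'_q)+\|\nu_q-\nu\|_*+8\Psi_3.$$

Compose the two couplings by greedily matching incoming and outgoing amounts at each point. The resulting coupling $\pi_q$ of $\mu_q$ and $y'$ has no more entries than the two together. By (2.2) and (3.6), the right side of (2.3) is at most

$$\Lambda+\Psi_1+8\Psi_2+40\Psi_3\le\Phi(\xi).$$

Each of the $l$ flows has at most $ANL^2$ arcs, and $\log N=O(dL)$. This gives the operation count. ∎

### 3.4. Algorithm implementation

Write $\Lambda(\xi)=\sum_{j=1}^n\gamma_j\xi_j$. Here $n\le A\,lNL^2$, and every $\gamma_j$ is positive. Put $\kappa=2000\,d(L+1)/\varepsilon$.

**Lemma 3.5.** *On $\mathbb R^n$, the function $\Phi$ is $\kappa\gamma_j$-Lipschitz in its $j$th variable.*

*Proof.* Suppose a single $\nu_q$ changes by $r$. Then $\nu$ changes by $r/l$, so $\Psi_1$ changes by at most $2\|r\|_*/l$ and $\Psi_3$ by at most $\|r\|_*/l$. By (3.2) and (3.3), the rate of change of $\Psi_1+\Psi_2+\Psi_3$ is at most:

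- $6d(L+1)\gamma_j$ for a link variable;
- $\big(6d(L+1)(e(p,G)+8w_G)+w_G\big)/l\le49d(L+1)\gamma_j/\varepsilon$ for $g_q(p,G)$;
- $w_G+\sum_{k\le k_G}w_k\le3\gamma_j/\varepsilon$ for $y_G$.

Multiply by $40$ and add $\gamma_j$. ∎

This conditioning lets a first-order method converge in polylogarithmically many iterations for fixed $d$ and $\varepsilon$.

**Algorithm 1. MMOT with near-linear complexity**

1. Construct the profiles, links and portals. Set $B=\Phi(0)$. If $B=0$, go to line 4 with $\xi=0$.
2. Set $\eta=\varepsilon/(\kappa^2+\kappa)$ and $T=\lceil\eta^{-2}\ln(n+1)\rceil$. Let $\theta$ be uniform on $\{0,\dots,n\}$.
3. Repeat $T$ times:
   - Set $\xi_j=B\theta_j/\gamma_j$ for $j\ge1$. Compute $\Phi(\xi)$ and a subgradient $v$.
   - Set $s_0=0$ and $s_j=v_j/(\kappa\gamma_j)$ for $j\ge1$.
   - Multiply each $\theta_j$ by $1-\eta s_j$ and renormalize.
4. For the best $\xi$ found, return the plan of Lemma 3.4 and $\widehat W=l^2\Phi(\xi)$, undoing the initial scaling.

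*Proof of Theorem 1.1.* The case $B=0$ is immediate, so assume $B>0$. Let $\xi^*\ge0$ minimize $\Phi$, with value $\Phi^*$. Since $\Lambda(\xi^*)\le\Phi^*\le B$, it corresponds to a probability vector $\theta^*$. Lemma 3.5 gives $B\le(1+\kappa)\Phi^*$ and $|s_j|\le1$.

For losses in $[-1,1]$ and $\eta\le1/2$, the multiplicative weights bound [5, Theorem 2.1] gives

$$\frac1T\sum_{t=1}^T\langle s^{(t)},\theta^{(t)}-\theta^*\rangle\le\eta+\frac{\ln(n+1)}{\eta T}\le2\eta.$$

By convexity and Lemma 3.3, the best iterate satisfies

$$\Phi(\xi)\le\Phi^*+2\eta\kappa B\le(1+2\varepsilon)\Phi^*\le(1+92\varepsilon)W/l^2.$$

Lemma 3.4 supplies the plan. Running the algorithm with $\varepsilon/92$ gives the stated accuracy.

To evaluate $\Phi$, make one pass through $\xi$ and apply $R_0,\dots,R_L$ to measures on $X$. A subgradient comes from applying the transposed maps to the signs of the penalty terms. The number of iterations is $O(\kappa^4\varepsilon^{-2}\log n)$, where $\log n=O(dL+\log A)$. The counts are collected in Table 1. Factors of $\log d$ are absorbed by $A$. ∎

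*Table 1. Operation counts for Algorithm 1.*

| Setup | One iteration | Number of iterations | Recovery | Total |
|---|---|---|---|---|
| $A\,lNL^2$ | $A\,lNL^2$ | $A\,L^5$ | $A\,lNL^3$ | $A\,lNL^7$ |

**Remark 3.6.** On rational input, the bit complexity is $A$ times a polynomial in the input size. The subgradients depend on $\xi$ only through signs, so the unnormalized weights are products of $T$ short rationals. The recovery step divides only by sums of positive parts of the original terms $t$, and by the final weights. Theorems 1.1 and 1.2 can therefore be compared in the same model.

## 4. Various lower bounds

### 4.1. Hardness in the plane

Both parts of Theorem 1.2 use the following encoding. Consider a system of linear equations over $\mathbb F_2$. Assign each variable $v$ an axis and a slot $j_v\in\{1,\dots,S\}$, with distinct slots for distinct variables on the same axis. Divide the equations into $l$ *bundles*, so that all variable occurrences within a bundle lie on distinct axes.

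A solution of a bundle defines a point. Its coordinate on the axis of an occurring variable $v$ is $2j_v$ plus the value of $v$. Its other coordinates are zero. Let $\mu_q$ be uniform on the points defined by the solutions of bundle $q$.

Take a tuple from the supports. Suppose that $v$ has $N_v$ occurrences, of which $a_v$ take the value $1$. On any axis, two points in different slots have a fixed order, so their distance along that axis is linear in their coordinates. This also holds when one or both coordinates are unused and equal to zero. The expectation $C_0$ of all these linear terms is determined by the marginals and is easy to compute. The pairs inside the slot of $v$ contribute $a_v(N_v-a_v)$. Thus

$$W=C_0+\min_{\mathcal T\in\Pi}\mathbb E_{\mathcal T}\sum_va_v(N_v-a_v),\qquad W\le dl^2(S+1). \tag{4.1}$$

Give each variable its majority value in the tuple. Every equation violated by this assignment contains an occurrence that disagrees with the majority. Hence

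$$\sum_va_v(N_v-a_v)\ge\sum_v\min(a_v,N_v-a_v)\ge\#\{\text{violated equations}\}. \tag{4.2}$$

Now start from $m$ equations of the form $x_u+x_v=\sigma_e$, and let $\tau$ be the least number violated by an assignment. Subdivide each into

$$x_u+x_e=0,\qquad x_v+x_e=\sigma_e. \tag{4.3}$$

Call the original variables *left* and the new variables $x_e$ *right*. The system (4.3) also has minimum $\tau$. It has an optimal assignment $x^*$ that violates at most one of the two equations at each right variable.

*Proof of Theorem 1.2(i).* Put the left variables on the first axis and the right variables on the second. Let each equation of (4.3) be a bundle. Then $l=2m$, we may take $S=2m$, and each marginal is uniform on two points. By (4.2), $W\ge C_0+\tau$.

For the reverse inequality, add one common random fair bit to all entries of $x^*$. In each violated equation, flip the occurrence of the right variable. Every bundle now receives a uniform solution. Exactly $\tau$ variables have disagreeing occurrences, and each of them has $N_v=2$. Therefore

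$$W=C_0+\tau. \tag{4.4}$$

When all $\sigma_e=1$, the number $m-\tau$ is the maximum cut of a graph. Since $W=O(m^3)$, a sufficiently small relative error of order $m^{-3}$ determines it. ∎

### 4.2. Optimality of the exponent

Gap-ETH [10, 16] asserts that, for some $\beta,\delta>0$, no algorithm running in time $O(2^{\beta m_0})$ distinguishes satisfiable 3-CNF formulas with $m_0$ clauses from those in which every assignment falsifies at least $\delta m_0$ clauses.

To gain the factor $d$ in the exponent, one marginal must carry about $d$ equations. Its solutions must also appear uniformly, although the optimal assignment is unknown. We arrange this with random masks.

*Proof of Theorem 1.2(ii).* **Step 1: two-variable equations.** We recall the standard reduction. Introduce a global variable $z$ representing false. Replace a clause $a\vee b\vee c$ by the not-all-equal constraints on $(a,b,w)$ and $(\neg w,c,z)$, with a fresh variable $w$.

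Replace each such constraint by the three equations saying that its literals differ pairwise. Exactly one of them fails if the constraint holds, and all three fail otherwise. Flipping all variables changes nothing, so we may assume $z$ is false. It follows that $\tau$ equals $2m_0$ plus twice the least number of falsified clauses.

Following [17], give each variable one copy per occurrence. Impose equality along a bounded-degree expander multigraph on the copies, in which every set of at most half the copies has at least as many outgoing edges as elements. Resetting the copies to their majority repairs at least as many equations as it breaks, so $\tau$ is unchanged.

We now have $m=\Theta(m_0)$ equations, and each variable occurs at most $D$ times, for an absolute constant $D\ge2$. We must distinguish $\tau=2m_0$ from $\tau\ge2m_0+\alpha m$, where $\alpha>0$ depends only on $\delta$.

**Step 2: an instance with $W=C_0+\tau$ and $W=O(m^3/d^2)$.** For $d=2$, use Section 4.1. For $d\ge3$, put $s=\lfloor d/3\rfloor$ and $n=\lceil2m/s\rceil+D$, and assume that $m$ is large in terms of $d$.

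Greedily divide the left variables of (4.3) into groups $1,\dots,s$ and the right variables into groups $s+1,\dots,2s$, with at most $n$ occurrences per group. The equations form a bipartite multigraph on the groups, of maximum degree at most $n$. By König's edge-colouring theorem, it splits in polynomial time into $n$ matchings.

Introduce the following variables:

- $\tilde x_v$ on axis $g$, for each old variable $v$ in group $g$;
- $r_g$ on axis $g$, for each group $g$;
- $t_{gh}$ on axis $2s+g$, for each left group $g$ and right group $h$.

Replace an equation $x_v+x_{v'}=\sigma$ between groups $g$ and $h$ by the pair

$$\tilde x_v+\tilde x_{v'}+t_{gh}=\sigma,\qquad r_g+r_h+t_{gh}=0. \tag{4.5}$$

Each matching gives two bundles, one for each type of equation in (4.5). The occurrences within a bundle lie on distinct axes. We have $l=2n$, and $S=n+1$ slots suffice.

Given any assignment of the new variables, set $x_v=\tilde x_v+r_g$ for $v$ in group $g$. An old equation holds whenever both of its replacements hold. So at least $\tau$ new equations fail, and (4.2) gives $W\ge C_0+\tau$.

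Conversely, choose the $r_g$ independently and uniformly. Set $\tilde x_v=x^*_v+r_g$ and $t_{gh}=r_g+r_h$. In each violated equation of the first type, flip the occurrence of the right variable. All equations now hold locally.

In either type of equation, the first two values are $r_g$ and $r_h$ plus constants. The groups within a matching are distinct, so each bundle receives a uniform solution. We thus have a coupling. As before, its disagreement cost is $\tau$, so (4.4) holds. By (4.1), $W=O(dn^3)=O(m^3/d^2)$.

**Step 3: the running time.** Write $W\le C_1m^3/d^2$ with $C_1$ absolute, and take $\varepsilon=\alpha d^2/(3C_1m^2)$. Then $\varepsilon W\le\alpha m/3$, so a $(1+\varepsilon)$-approximation distinguishes the two cases.

For fixed $d$ the instance has polynomial size, even when written on the full mesh. Moreover,

$$d/\sqrt\varepsilon=m\sqrt{3C_1/\alpha},$$

which is at most $m_0$ times a constant independent of $d$. For sufficiently small $c$, the supposed algorithm contradicts Gap-ETH. ∎

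### 4.3. Exact tensor-vector products

It is suggested in [9, Section 4.2] that the extensions to more marginals and to higher dimensions can be combined. The next result shows that doing so with $O(N)$ operations would multiply $n\times n$ matrices in $O(n^2)$ operations. The obstruction is a four-cycle, as in the counting of permutation patterns of length four [11].

**Proposition 4.1.** *Let $l=4$, $X=\{1,\dots,2n\}^2$ and $\mathcal K(\mathbf x)=\lambda^{\mathcal C(\mathbf x)}$, with $0<\lambda<1$. Two $n\times n$ matrices can be multiplied using eight products $\mathcal K\times_1\phi_1\times_2\phi_2\times_3\phi_3$ with positive vectors, and $O(n^2)$ further operations.*

*Proof.* By multilinearity, eight products with positive vectors give one with signed vectors. Let $I=\{1,\dots,n\}$ and $J=\{n+1,\dots,2n\}$. Support $\phi_1,\phi_2,\phi_3$ on $I\times I$, $J\times I$, $J\times J$ respectively, and read the output on $I\times J$.

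Write $x_q=(i_q,j_q)$ and $M=(\lambda^{|i-j|})_{i,j=1}^n$, identifying $J$ with $I$ in matrix indices. Coordinates in different halves have a known order, so their kernel factors separate. Hence, for explicit positive functions $h_q$,

$$\mathcal K(\mathbf x)=M_{i_4i_1}M_{j_1j_2}M_{i_2i_3}M_{j_3j_4}\prod_{q=1}^4h_q(x_q).$$

View $A_q=h_q\phi_q$ as a matrix. After entrywise division by $h_4$, the output is

$$MA_1MA_2^{\top}MA_3M.$$

Given matrices $U$ and $U'$, choose $A_1=M^{-1}UM^{-1}$, $A_2^\top=U'$ and $A_3=M^{-2}$. The output is then $UU'$. Since $M^{-1}$ is tridiagonal, the preparation takes $O(n^2)$ operations. ∎

## 5. Conclusion

For fixed dimension and accuracy, MMOT with pairwise $L^1$ cost can be approximated in time near-linear in $lN$, for any number of marginals and with exact marginal constraints. The remaining factor $2^{O(d/\sqrt\varepsilon)}$ is optimal under Gap-ETH, up to the constant in the exponent. Exact Sinkhorn products, in contrast, already contain matrix multiplication at $l=4$ and $d=2$.

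These are complexity results. The constants and logarithmic factors are large, and we report no numerical experiments. It remains to find a practical implementation, and to determine the corresponding exponent for the pairwise Euclidean cost.
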